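# Sharp Thresholds for Covariate-Assisted Tucker Decomposition in Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Node covariates can be added to a multi-layer network by appending their weighted Gram matrix as one more layer and taking a Tucker decomposition. This article asks whether any weight combines the sources without loss. For $n$ nodes and $p\propto n$ covariates, we show that the best Tucker approximation is governed by an explicit finite-dimensional program. With two communities, a suitable weight reaches the information-theoretic threshold for every mix of signals if and only if $\lim p/n\ge4$. As $p/n$ decreases to zero, the gain in threshold over the better single source disappears. With $K\ge3$ communities, generically no weight reaches the Kesten–Stigum threshold. Without covariates, the threshold is the value of a semidefinite program and can be worse by a factor of order $\sqrt K$. Inflating the diagonal of the Gram matrix removes the first loss, and a different criterion on the core tensor removes both.

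**KEYWORDS:** Community detection; Kesten–Stigum threshold; Multi-layer network; Phase transition; Tensor decomposition

## 1. Introduction

Many networks record several kinds of ties among the same entities, such as citation and coauthorship among researchers, and they often come with covariates for every node. Each source alone may be too weak to reveal the communities. It therefore matters how well a method adds weak signals together.

Tensor methods are a popular choice for such data. Jing et al. (2021) apply a regularized Tucker decomposition to the adjacency tensor. Xu, Zhen, and Wang (2023) append a weighted covariate Gram matrix as an extra layer, in the spirit of Binkiewicz, Vogelstein, and Rohe (2017). Their theory addresses consistency under strong signals and the order of the weight. It does not say whether some weight makes full use of both sources.

For two balanced communities, the benchmark is known. The signal-to-noise ratios of the sources add, and nontrivial recovery becomes possible when their sum exceeds one (Deshpande et al. 2018; Ma and Nandy 2023; Gong, Huang, and Li 2026). Purpose-built spectral methods reach such thresholds in related rank-one models (Bandeira et al. 2024; Yang, Sen, and Lu 2026), even with unknown parameters (Du, Hu, and Lepsveridze 2026).

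For tensor decompositions, sharp results cover rank-one maximum likelihood (Jagannath, Lopatto, and Miolane 2020) and methods based on unfolding (Lebeau, Chatelain, and Couillet 2024), with all dimensions growing. Tabanelli et al. (2025) use message passing to show that fitting a rank-one matrix and tensor jointly can be worse than fitting them in turn. Closest in technique, Gerhold and Shalit (2021) find the limiting matrix range of pure-noise Wigner matrices. We know of no earlier exact result for the best Tucker approximation of higher rank in a multi-layer network.

In this article, we determine its limit for any fixed numbers of communities and layers (Theorem 1). We then characterize the models in which some weight reaches the Kesten–Stigum threshold (Theorem 2). There are two obstructions. First, as the weight increases, the fit can jump from mostly using the network to using only the covariates, skipping the correct balance. This produces the condition $p\ge4n$ (Corollary 1). Second, least squares can be suboptimal when the connectivity matrices do not commute (Theorem 3). The core tensor nevertheless retains enough information to reach the threshold (Theorem 4).

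Section 2 describes the model and estimator, and Section 3 states the results. Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

### 1.1. Notations

We write $[L]=\{1,\dots,L\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, and $\times_j$ for the mode-$j$ product. A *frame* is a matrix with orthonormal columns.

## 2. Model and Method

### 2.1. Multi-Layer Stochastic Block Model with Covariates

Fix $K\ge2$ and $L\ge1$, and put $k=K-1$. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix. Let $U_*\in\mathbb R^{n\times k}$ be a frame spanning the community contrasts, that is, the vectors in the column space of $Z$ orthogonal to $1_n$. The symmetric adjacency matrices $A^{(l)}$, $l\in[L]$, have independent Bernoulli entries on and above the diagonal, with means
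$$P^{(l)}=s_n1_n1_n^T+\sigma_nU_*B_lU_*^T,\qquad \sigma_n=\sqrt{ns_n(1-s_n)}.$$
Here $B_1,\dots,B_L$ are arbitrary fixed symmetric $k\times k$ matrices. Thus all nodes have the same expected degree in all layers. The covariates are
$$X=\sqrt n\,U_*NV_*^T+\epsilon\in\mathbb R^{n\times p},$$
where $N\succeq0$ is a fixed $k\times k$ matrix and $V_*\in\mathbb R^{p\times k}$ is a frame.

### 2.2. Covariate-Assisted Tucker Decomposition

For a weight $\alpha\ge0$ and a fixed shift $\tau\ge0$, let $\widetilde{\mathcal A}\in\mathbb R^{n\times n\times(L+1)}$ have layers
$$A^{(1)},\ \dots,\ A^{(L)},\quad \alpha\sigma_n(XX^T/n+\tau I_n).$$
The case $\tau=0$ is the tensor of Xu, Zhen, and Wang (2023), with their weight equal to $\alpha\sigma_n/n$. Let $\widehat U_\alpha$ be the node factor of any minimizer of
$$\|\widetilde{\mathcal A}-\mathcal C\times_1U\times_2U\times_3U_3\|_F$$
over cores $\mathcal C$ and frames $U\in\mathbb R^{n\times K}$, $U_3\in\mathbb R^{(L+1)\times L_0}$. This is the criterion targeted by higher-order orthogonal iteration (De Lathauwer, De Moor, and Vandewalle 2000), which their implementation uses.

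We measure an embedding by its overlap $\operatorname{ov}(U)=\|U_*^TU\|_F^2$. An estimator *recovers* if its overlap exceeds a positive constant with probability tending to one. It *fails* if its overlap tends to zero in probability.

## 3. Theory

The following assumptions hold throughout.

**Assumption A.** Each community contains at least a fixed fraction of the nodes, $s_n\le1/2$, and $ns_n/\log^4n\to\infty$.

**Assumption B.** The entries of $\epsilon$ are independent $N(0,1)$, independent of the network, and $p/n\to\gamma\in(0,\infty)$.

**Assumption C.** $L_0\ge\min\{1+K(K-1)/2,\ L+1\}$.

The bound in Assumption C is the generic mode-3 rank of the signal tensor. Put $c=\sqrt\gamma$, $B_0=N^2/c$ and $\mathbf B=(B_0,\dots,B_L)$. The Kesten–Stigum ratio is
$$\operatorname{KS}(\mathbf B)=\Big\|\sum_{l=0}^LB_l\otimes B_l\Big\|.$$
For $K=2$ it equals $\sum_lB_l^2$. With two balanced communities and the usual priors, $\operatorname{KS}=1$ is the information-theoretic threshold (Ma and Nandy 2023).

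Let $\Xi$ be the set of tuples $\xi=(Q,J,H_0,\dots,H_L)$ of real $k\times k$ matrices such that
$$Q^TQ+J^TJ+\sum_{l=0}^LH_l^TH_l\preceq I.$$
Define
$$T_l=Q^TB_lQ+H_l+H_l^T,\qquad l\in[L],$$
$$G=(NQ+J)^T(NQ+J)+(cI+H_0)^T(cI+H_0),$$
$$F_\alpha(\xi)=\sum_{l=1}^L\|T_l\|_F^2+\alpha^2\|G+\tau I\|_F^2 .$$
The constraint is a unit budget. An embedding spends $Q$ on aligning with the communities, $H_l$ on fitting the noise of layer $l$, and $(J,H_0)$ on fitting the covariate noise.

**Theorem 1.** Let $\mathcal I\subset[0,\infty)$ be compact, and let $\mathcal O$ be the set of pairs $(\alpha,\|Q\|_F^2)$ such that $\alpha\in\mathcal I$ and $\xi$ maximizes $F_\alpha$ over $\Xi$. Then, in probability,
$$\sup_{\alpha\in\mathcal I}\operatorname{dist}\big((\alpha,\operatorname{ov}(\widehat U_\alpha)),\mathcal O\big)\to0 .$$

Thus $\widehat U_\alpha$ fails if every maximizer has $Q=0$, and recovers if none does. Below, "every weight fails" means that the overlap vanishes uniformly over any bounded set of weights. This covers weights chosen in that set from the data, or even from the true labels.

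Now normalize $\operatorname{KS}(\mathbf B)=1$ and consider the models $t\mathbf B$, $t>0$. Call $\alpha$ *sharp* if $\widehat U_\alpha$ recovers for every $t>1$. An *isotropic block* with parameter $r\in[0,1]$ is a nonzero subspace of $\mathbb R^k$, invariant under all the $B_l$, on which
$$B_0=rI,\qquad \sum_{l=1}^LB_l^2=(1-r^2)I .$$
The number $r^2$ is the share of the signal carried by the covariates.

**Theorem 2.** Let $\operatorname{KS}(\mathbf B)=1$.

1. For $t\le1$, every weight fails.
2. A sharp weight exists if and only if there is an isotropic block with $r=1$ or with
$$r\{(1+r)^2+2c(2+r)\}\le2c(\gamma+\tau).\tag{1}$$
Under (1), a sharp weight is given by
$$\alpha^2=\frac{2r}{(c+r)\{(c+r)^2+\tau\}}.\tag{2}$$
3. If no sharp weight exists, there is $t_0>1$ such that every weight fails for all $t<t_0$.

An isotropic block always exists when the $B_l$ commute, and in particular when $K=2$. For $K\ge3$, a generic pair $(B_0,B_1)$ has no common nontrivial invariant subspace, and $B_0$ is not scalar. No weight is then sharp, whatever $\gamma$ and $\tau$ are.

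**Corollary 1.** Let $K=2$.

1. A sharp weight exists for every normalized $\mathbf B$ if and only if $\gamma+\tau\ge3+2/\sqrt\gamma$. For $\tau=0$, this condition is $\gamma\ge4$.
2. Let $\tau=0$ and $\theta\in(0,1)$. There is $\gamma_0(\theta)>0$ such that every weight fails whenever $\gamma<\gamma_0$, $B_0^2\le\theta^2$ and $\sum_{l=1}^LB_l^2\le\theta^2$.

In part 2 each source is below its own threshold, but $\operatorname{KS}$ can be as large as $2\theta^2$, nearly twice what is needed.

The constant 4 has a simple origin. With no signal and $\tau=0$, spending a share $r^2$ of the budget on covariate noise earns $4(1-r^2)+\alpha^2(c+r)^4$. A weight is sharp when the most profitable share equals the covariates' share of the signal. But $(c+r)^4$ is concave in $r^2$ only for $r\le c/2$. If $c<2$, the most profitable share therefore skips an interval as $\alpha$ grows.

To isolate the second obstruction, remove the covariates and define
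$$\operatorname{TU}(\mathbf B)=\max\Big\{\Big\|\sum_{l=1}^LC_l\otimes B_l\Big\|^2:\ C_l=C_l^T\in\mathbb R^{k\times k},\ \sum_{l=1}^LC_l^2\preceq I\Big\}.$$
Its square root is the value of a small semidefinite program, given in the Appendix.

**Theorem 3.** Let $\alpha=0$ and $B_0=0$.

1. If $\operatorname{TU}(\mathbf B)<1$, then $\widehat U_0$ fails.
2. If $\operatorname{TU}(\mathbf B)>1$ and $B_1,\dots,B_L$ are linearly dependent, then $\widehat U_0$ recovers. Dependence is automatic when $L>K(K-1)/2$.
3. Always $\operatorname{TU}\le\operatorname{KS}\le\sqrt{K-1}\,\operatorname{TU}$. For $K\ge3$ and $L\ge K-2$, some $\mathbf B\ne0$ has $\operatorname{KS}=\sqrt{K-2}\,\operatorname{TU}$.

Both quantities have counterparts in operator space theory (Pisier 2003). There $\sqrt{\operatorname{KS}}$ is the operator Hilbert space norm, while $\sqrt{\operatorname{TU}}$ is obtained by duality from the row norm.

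Finally, these losses are caused by scoring the core by its Frobenius norm. We can instead score it by the smallest noise budget that could explain it:
$$\nu(T_1,\dots,T_L,G)=\min\Big\{\Big\|\sum_{l=0}^LH_l^TH_l\Big\|:\ H_l+H_l^T=T_l\ (l\in[L]),\ \|G^{1/2}-H_0\|\le c\Big\}.$$
Let $\check U$ maximize $\nu$, evaluated at $T_l=U^TA^{(l)}U/\sigma_n$ and $G=U^TXX^TU/n$, over $n\times k$ frames orthogonal to $1_n$. For $K=2$ the criterion is
$$\frac1{4\sigma_n^2}\sum_{l=1}^L(u^TA^{(l)}u)^2+\Big(\frac{\|X^Tu\|}{\sqrt n}-c\Big)_+^2 .$$
It has no weight and does not use $\mathbf B$.

**Theorem 4.** For all $K$, $L$ and $\gamma$, the estimator $\check U$ recovers whenever $\operatorname{KS}(\mathbf B)>1$.

## 4. Numerical Illustration

Table 1 evaluates (1) and Corollary 1. Its entries come from the formulas, not from simulation.

**Table 1.** Two communities. With $\tau=0$, no weight is sharp when the covariate share lies strictly between the critical share and one.

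| $\gamma$ | 0.1 | 1/3 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Critical share $r^2$ | 0.00073 | 0.011 | 0.099 | 0.33 | 0.64 | 1 |
| Least $\tau$ covering all shares | 9.22 | 6.13 | 4 | 2.41 | 1.15 | 0 |

The two applications in Xu, Zhen, and Wang (2023) have $p/n=102/312$ and $1000/3607$. At such aspect ratios, in the present model, the unshifted method combines two sources without loss only if the covariates carry at most about 1% of the signal.

## 5. Summary

Tuning the weight of a covariate layer does not in general make the Tucker decomposition optimal. For two communities it always suffices precisely when $\gamma\ge4$, and a diagonal shift removes that restriction. For more communities, the least squares criterion causes a further loss, which the criterion $\nu$ avoids.

Our results concern global optimizers and the overlap of their embeddings. They do not cover the convergence of particular algorithms, the subsequent K-means step, or weights $\alpha$ that diverge with $n$. We have not determined the exact threshold in Theorem 3 for linearly independent layers.

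## Appendix

Write $e=1_n/\sqrt n$, $W_l=(A^{(l)}-P^{(l)})/\sigma_n$, $Y_l=U_*B_lU_*^T+W_l$, $E=\epsilon/\sqrt n$ and $\Gamma=XX^T/n$. Uniformly, the entries of $W_l$ and $E$ have variance $(1+o(1))/n$, and their absolute moments of each higher order are $o(1/n)$. The entries of $U_*$ are $O(n^{-1/2})$. The law of $\Gamma$ does not depend on $V_*$, so we assume the same of $V_*$.

Put $S_Q=\gamma I+Q^TN^2Q$ and $\Phi(\rho)=\sum_{l=0}^LB_l\rho B_l$. The map $\Phi$ is self-adjoint for the trace inner product, with norm $\operatorname{KS}$.

We repeatedly use the following substitution. If $Q^TQ+\sum_{l=0}^LH_l^TH_l\preceq I$, then some $\xi\in\Xi$ has the same $Q,H_1,\dots,H_L$ and
$$G=(S_Q^{1/2}+H_0)^T(S_Q^{1/2}+H_0).\tag{3}$$
Indeed, $\binom{NQ}{cI}S_Q^{-1/2}$ is a frame, and we take the two blocks of $\binom{NQ}{cI}S_Q^{-1/2}H_0$ as the new $J$ and $H_0$.

The main external result we use is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Sec. 2.3), combined with the formula of Lehner (1999) as stated in Bandeira et al. (2024, eq. (1.6)). Let $\mathbf S$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $R$. Let $\sigma^2=\|\mathbb E\mathbf S^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For each deterministic $M\succ0$, with probability at least $1-2/d$,
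$$\mathbf S\preceq M^{-1}+\mathbb E[\mathbf SM\mathbf S]+C\big\{(v\sigma)^{1/2}\log^{3/4}d+v\log^{1/2}d+(R\sigma^2\log^2d)^{1/3}+R\log d\big\}I,\tag{4}$$
where $C$ is universal.

The proofs of Lemmas 1 and 2 use only countably many limits in probability. Every subsequence has a further subsequence along which all of them hold almost surely. It therefore suffices to work along such a subsequence at a fixed outcome, and the two lemmas are stated in that setting.

**Lemma 1.** The norms of $W_l$ and $E$ are bounded. Let $U$ be a sequence of $n\times m$ frames, with $m$ fixed, such that $U^Te\to q_0$, $U_*^TU\to Q$, $U^TW_lU\to\Omega_l$ and $U^T\Gamma U\to G$. Then there are $m\times m$ matrices $H_0,\dots,H_L$ and $O$, with $\|O\|\le1$, such that
$$q_0q_0^T+Q^TQ+\sum_{l=0}^LH_l^TH_l\preceq I,\qquad \Omega_l=H_l+H_l^T,\qquad G^{1/2}=OS_Q^{1/2}+H_0 .$$

*Proof of Lemma 1:* Fix rational $m\times m$ matrices $C_0,\dots,C_L$ and $\Lambda,\Lambda'\succ0$, with $C_l$ symmetric for $l\ge1$. Let $\Pi$ and $\Pi'$ project onto the column spaces of $Z$ and $V_*$. Apply (4) to
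$$\mathbf S=\begin{pmatrix}\sum_{l\ge1}C_l\otimes W_l&C_0^T\otimes E\\C_0\otimes E^T&0\end{pmatrix},\qquad M=\operatorname{diag}\big(\Lambda^{-1}\otimes(I+\sqrt n\,\Pi),\ \Lambda'^{-1}\otimes(I+\sqrt n\,\Pi')\big).$$
Truncating $\epsilon_{ij}$ symmetrically at $\log n$ changes nothing with probability tending to one. Then $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R=O(\sigma_n^{-1}+n^{-1/2}\log n)$, so the error in (4) vanishes. The entries of $\sqrt n\,\Pi$ and $\sqrt n\,\Pi'$ are $O(n^{-1/2})$. Hence, up to $o(1)$ in norm,
$$M^{-1}=\operatorname{diag}\big(\Lambda\otimes(I-\Pi),\ \Lambda'\otimes(I-\Pi')\big),$$
$$\mathbb E[\mathbf SM\mathbf S]=\operatorname{diag}\Big(\Big(\sum_{l\ge1}C_l\Lambda^{-1}C_l+\gamma C_0^T\Lambda'^{-1}C_0\Big)\otimes I,\ C_0\Lambda^{-1}C_0^T\otimes I\Big).$$
The case $m=1$ gives the norm bounds.

Write $X^TU/\sqrt n=V(U^T\Gamma U)^{1/2}$ with a frame $V$. Pass to a subsequence with $V_*^TV\to Q'$ and $V^TE^TU\to\Omega_0$. Then $G^{1/2}=Q'^TNQ+\Omega_0$. Put $D=I-q_0q_0^T-Q^TQ$ and $D'=I-Q'^TQ'$. Evaluating (4) at $(\operatorname{vec}U,\operatorname{vec}V)$ gives
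$$\sum_{l\ge1}\langle C_l,\Omega_l\rangle+2\langle C_0,\Omega_0\rangle\le\operatorname{tr}(\Lambda D)+\sum_{l\ge0}\operatorname{tr}(C_l\Lambda^{-1}C_l^T)+\operatorname{tr}(\Lambda'D')+\gamma\operatorname{tr}(C_0^T\Lambda'^{-1}C_0).\tag{5}$$
By continuity, (5) holds for real coefficients. For any $C$ and $D\succeq0$,
$$\inf_{\Lambda\succ0}\{\operatorname{tr}(\Lambda D)+\operatorname{tr}(C\Lambda^{-1}C^T)\}=2\|CD^{1/2}\|_*=\max_{H^TH\preceq D}2\langle C,H\rangle .$$
For invertible $D$ and $C^TC$, the infimum is attained when $D^{1/2}\Lambda D^{1/2}=(D^{1/2}C^TCD^{1/2})^{1/2}$. The general case follows by perturbation.

So the infimum of the right side of (5) is the support function of the compact convex set
$$\Big\{\big((H_l+H_l^T)_{l\ge1},\ H_0+cH'^T\big):\ \sum_{l\ge0}H_l^TH_l\preceq D,\ H'^TH'\preceq D'\Big\},$$
for the pairing on the left of (5). This set therefore contains $((\Omega_l)_{l\ge1},\Omega_0)$. Take $O=(Q'^T,H'^T)\binom{NQ}{cI}S_Q^{-1/2}$. □

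**Lemma 2.** We have $e^TY_le\to0$ and $e^T\Gamma e\to\gamma$. For each $\xi\in\Xi$ there are $n\times k$ frames $U$ with $U^Te=0$ such that
$$U^TY_lU\to T_l,\qquad U^T\Gamma U\to G,\qquad U^TY_le\to0,\qquad U^T\Gamma e\to0 .$$

*Proof of Lemma 2:* We use Voiculescu's Fock space model (see Nica and Speicher 2006). Choose a deterministic $n\times k$ frame $U_\circ$ orthogonal to $Z$, with entries $O(n^{-1/2})$.

Build a forest with one *node* root for each column of $e,U_*,U_\circ$ and one *covariate* root for each column of $V_*$. Every node vertex has $L$ node children and one covariate child. Every covariate vertex has one node child. On the $\ell^2$ spaces of the two vertex types, let $\ell_l$ send a node vertex to its $l$th node child, and let $b$ send it to its covariate child. Let $a$ send a covariate vertex to its child. These maps are isometries. Put
$$w_l=\ell_l+\ell_l^T,\qquad \varepsilon=a+cb^T.$$

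Let $x,y$ be any of the chosen columns, and let $\pi$ be a product of the matrices $W_l,E,E^T$. We claim that $x^T\pi y$ converges in $L^2$ to the same expression in the roots and $w_l,\varepsilon,\varepsilon^T$.

Expand $x^T\pi y$ over walks of indices. For a nonzero mean, each matrix entry used must occur at least twice. A pattern with $i$ distinct indices and $j$ distinct entries contributes $O(n^{i-1-j})$, and $i\le j+1$. An entry used more than twice costs a further factor $o(1)$. Only walks that cross each edge of a tree exactly twice survive. Such a walk is closed, and its pattern contributes $x^Ty$ times a factor $\gamma$ for each non-initial covariate index. These are exactly the nonzero terms of the operator product, with a step to a fresh index corresponding to a step to a child. For the variance, only pairs of walks sharing an entry matter. Their union is connected, so they contribute $O(n^{i-2-j})=O(1/n)$. This proves the claim.

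Suppose first that $R^2=I-Q^TQ-J^TJ-\sum_lH_l^TH_l$ for some $R\succ0$. Let $u_*,u_\circ,v_*$ be the frames of roots, and put $\ell_0=ab$. The equation
$$u=u_*Q+u_\circ R+av_*J+\sum_{l=0}^L\ell_luH_l$$
has a unique solution. Indeed, its terms have orthogonal ranges, and its linear part is a strict contraction. Orthogonality also gives $u^Tu-I=\sum_lH_l^T(u^Tu-I)H_l$, so $u^Tu=I$. Moreover,
$$u_*^Tu=Q,\qquad u^Tw_lu=H_l+H_l^T,\qquad (v_*Nu_*^T+\varepsilon^T)u=v_*(NQ+J)+bu(cI+H_0).$$
The last expression has Gram matrix $G$. Also, $u$ vanishes on the tree rooted at $e$.

By induction on depth, each vertex is a polynomial in $w_l,\varepsilon,\varepsilon^T$ applied to a root. Approximate $u$ by finitely supported vectors, substitute the random matrices, project off $e$, and orthonormalize. The claim and a diagonal argument give the stated limits. A second diagonal argument covers boundary points of $\Xi$. □

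*Proof of Theorem 1:* By compactness, it suffices to take weights converging to some $\alpha\in\mathcal I$ and to show that every limit point of the overlap is $\|Q\|_F^2$ for a maximizer of $F_\alpha$.

Let $Y_0$ be the covariate layer divided by $\sigma_n$. The other scaled layers are $\delta ee^T+Y_l$, with $\delta=ns_n/\sigma_n\to\infty$. Let
$$f(U)=\sigma_n^{-2}\|\widetilde{\mathcal A}\times_1U^T\times_2U^T\|_F^2 .$$
The estimator maximizes $f(U)$ minus the squared error of truncating this scaled core to mode-3 rank $L_0$. Put $\bar Y=L^{-1}\sum_{l\ge1}Y_l$ and $x=\delta(I-UU^T)e$. Expansion gives
$$f(U)=\kappa_n-2L\|x+\bar Ye\|^2+\frac{L\|x\|^4}{\delta^2}+\frac{2Lx^T\bar Yx}{\delta}+\sum_{l=0}^L\|U^TY_lU\|_F^2,\tag{6}$$
where $\kappa_n=L\delta^2+2L\delta e^T\bar Ye+2L\|\bar Ye\|^2$ does not depend on $U$.

(I) *Lower bound.* Take $U'$ from Lemma 2 for a maximizer of $F_\alpha$. Let $y$ be the component of $\bar Ye$ orthogonal to $e$ and $U'$, so that $y=\bar Ye+o(1)$. Let $U=(u_1,U')$ with $u_1\propto e+y/\delta$. Then $x=-y+o(1)$, and (6) gives
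$$f(U)=\kappa_n+\alpha^2(\gamma+\tau)^2+\max F_\alpha+o(1).\tag{7}$$
The off-diagonal blocks $U'^TY_lu_1$ of the core tend to zero. Deleting them leaves mode-3 rank at most $L_0$, by Assumption C. Truncation thus costs $o(1)$, and $f(\widehat U)$ is at least the right side of (7).

(II) *Upper bound.* Since $\|x\|\le\delta$, (6) implies $f(U)-\kappa_n\le-L\|x\|^2+O(1+\|x\|)$. By (I), $x$ is bounded at $\widehat U$. Rotate the columns so that $\widehat U=(u_1,U')$ with $U'^Te=0$ and $u_1=e+o(1)$. With $U=(e,U')$,
$$f(\widehat U)\le\kappa_n+\sum_{l=0}^L\|U^TY_lU\|_F^2+o(1).$$

Pass to a subsequence on which Lemma 1 applies to $U$ and $U_*^TU'\to Q$. The overlap tends to $\|Q\|_F^2$. Here $q_0$ is the first coordinate vector, so the first column of every $H_l$ vanishes.

The function $\Theta\mapsto\|\Theta^T\Theta+\tau I\|_F^2$ is convex. For an upper bound we may therefore take $O$ in Lemma 1 orthogonal. Replacing $H_0$ by $O^TH_0$, we may take $O=I$. Now write
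$$H_l=\begin{pmatrix}0&h_l^T\\0&O_lR_l\end{pmatrix},\qquad H_l^TH_l=0\oplus R_l^2,\qquad R_l\succeq0,\quad\|O_l\|\le1 .$$
Then $Q^TQ+\sum_lR_l^2\preceq I$ and $\|h_l\|^2=\|R_l\|_F^2-\|O_lR_l\|_F^2$. Define
$$\psi_l(O)=\|M_l+D_lOR_l+R_lO^TD_l\|_F^2+2\beta_l\big(\|R_l\|_F^2-\|OR_l\|_F^2\big),$$
where $(M_l,D_l,\beta_l)=(Q^TB_lQ,I,1)$ for $l\ge1$, and $(M_0,D_0,\beta_0)=(S_Q+R_0^2+\tau I,\,S_Q^{1/2},\,\gamma)$. In the limit, layer $l\ge1$ contributes $\psi_l(O_l)$. The covariate layer contributes at most $\alpha^2\{(\gamma+\tau)^2+\psi_0(O_0)\}$.

Along a line $O+syz^T$, the coefficient of $s^2$ in $\psi_l$ is
$$2\big(\|D_ly\|^2-\beta_l\|y\|^2\big)\|R_lz\|^2+2(y^TD_lR_lz)^2\ge0 .$$
We can thus move the singular values of $O_l$ to $\pm1$, one at a time, without decreasing $\psi_l$. For orthogonal $O_l$, the second term of $\psi_l$ vanishes. Applying (3) to the matrices $O_lR_l$ gives $\xi\in\Xi$, with the same $Q$, such that
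$$f(\widehat U)\le\kappa_n+\alpha^2(\gamma+\tau)^2+F_\alpha(\xi)+o(1).$$
By (I), $\xi$ is a maximizer. □

**Lemma 3.** Every maximizer of $F_\alpha$ satisfies
$$Q=\sum_{l=0}^LB_lQH_l.\tag{8}$$
If $\operatorname{KS}(\mathbf B)\le1$, then $Q=0$.

*Proof of Lemma 3:* Stack the blocks of $\xi$ vertically, so that $\Xi$ is a spectral norm ball. At a maximizer, $\langle\nabla F_\alpha,\xi\rangle=\|\nabla F_\alpha\|_*$. Hence $\nabla F_\alpha=4\xi\Lambda$ for some $\Lambda\succeq0$. With $T_0=\alpha^2(G+\tau I)$, this reads
$$H_l\Lambda=T_l\ (l\ge1),\qquad H_0\Lambda=(cI+H_0)T_0,\qquad J\Lambda=(NQ+J)T_0,$$
$$Q\Lambda=\sum_{l\ge1}B_lQT_l+N(NQ+J)T_0 .$$

Suppose $\Lambda x=0$ for a unit vector $x$. Then $T_lx=0$ for $l\ge1$, and $GT_0x=0$. If $\alpha>0$, the latter gives $Gx=0$. With $\Pi=I-xx^T$, replace $\xi$ by
$$(Q\Pi,\ J\Pi,\ H_0\Pi,\ \Pi H_1\Pi+xx^T,\ \Pi H_2\Pi,\dots,\Pi H_L\Pi)\in\Xi .$$
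This adds $2xx^T$ to $T_1$ and preserves $T_2,\dots,T_L$ and $\Pi G\Pi$. It increases $F_\alpha$ by at least 4, a contradiction. So $\Lambda$ is invertible.

Put $\Delta=I-T_0\Lambda^{-1}$. Then $(cI+H_0)\Delta=cI$ and $(NQ+J)\Delta=NQ$, whence $J=NQH_0/c$. The equation for $Q$ becomes $Q=\sum_{l\ge1}B_lQH_l+NJ$, which is (8).

Let $\Psi(\rho)=\sum_{l\ge0}H_l^T\rho H_l$. Since $Q^TQ\preceq I-\Psi(I)$, telescoping gives $\sum_{m\ge0}\Psi^m(Q^TQ)\preceq I$. Iterate (8) $m$ times and write the result as a block row times a block column. This yields
$$\|Q\|^2\le\|\Phi^m(I)\|\,\|\Psi^m(Q^TQ)\|\le\sqrt k\,\operatorname{KS}^m\|\Psi^m(Q^TQ)\| .$$
The right side tends to zero when $\operatorname{KS}\le1$. □

**Lemma 4.** Let $g_\alpha(r)=4(1-r^2)+\alpha^2\{(c+r)^2+\tau\}^2$ on $[0,1]$.

1. The maximum of $F_\alpha$ subject to $Q=0$ is $k\max g_\alpha$. Where it is attained, all $H_l$ are symmetric, $\sum_{l\ge0}H_l^2=I$, and every eigenvalue of $H_0$ maximizes $g_\alpha$.
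2. The function $g_\alpha$ has at most one maximizer in $[0,1)$. A point $r$ is a maximizer for some $\alpha$ if and only if $r=1$ or (1) holds. Under (1), the weight (2) works.

*Proof of Lemma 4:* Let $Q=0$, and let $R=(J^TJ+H_0^TH_0)^{1/2}$ have eigenvalues $r_j$. Write $H_0=OR$ with $\|O\|\le1$, and put $D=(\gamma+\tau)I+R^2$. Then
$$\|G+\tau I\|_F^2=\|D\|_F^2+4c\operatorname{tr}(ORD)+c^2\|H_0+H_0^T\|_F^2\le\|D+2cR\|_F^2,$$
with equality only if $H_0=R$. Also,
$$\sum_{l\ge1}\|T_l\|_F^2\le4\sum_{l\ge1}\|H_l\|_F^2\le4(k-\operatorname{tr}R^2).$$
Hence $F_\alpha\le\sum_jg_\alpha(r_j)$. The choice $H_0=rI$, $H_1=\sqrt{1-r^2}\,I$, with all other blocks zero, attains $kg_\alpha(r)$. The equality conditions give part 1. When $\alpha=0$, they force $R=0$.

For part 2, the point $0$ is the only maximizer when $\alpha=0$. It is not a maximizer when $\alpha>0$, since then $g_\alpha'(0)>0$. If $\alpha^2>2/c^3$, then $g_\alpha$ is increasing and its maximizer is $1$.

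A point $r>0$ is stationary exactly under (2). In that case, expansion gives
$$g_\alpha(x)-g_\alpha(r)=\alpha^2(x-r)^2\Big\{(x+r)^2+2c(2x+r)-\frac{2c(\gamma+\tau)}r\Big\}.$$
The term in braces is strictly increasing in $x\ge0$, and it is nonpositive at $x=1$ exactly under (1). This proves part 2. □

*Proof of Theorem 2:* Part 1 follows from Lemma 3 and Theorem 1.

Suppose that $\mathcal V$ is an isotropic block as in part 2. By Lemma 4, choose $\alpha$ so that $r$ maximizes $g_\alpha$. We use (3) with block diagonal matrices. On $\mathcal V^\perp$ take $H_0=rI$, $H_1=\sqrt{1-r^2}\,I$ and all other blocks zero. On $\mathcal V$ take $Q=qI$ and $H_l=\sqrt{1-q^2}\,B_l$ for all $l\ge0$. In the model $t\mathbf B$, on $\mathcal V$,
$$T_l=\{2+(t-1)q^2+O(q^4)\}B_l,\qquad G^{1/2}=\Big\{\sqrt{\gamma+tcrq^2}+r\sqrt{1-q^2}\Big\}I .$$
The second scalar equals $c$ if $r=0$. Otherwise it equals $c+r+r(t-1)q^2/2+O(q^4)$. Note that $\alpha>0$ if $r>0$. For $t>1$ and small $q>0$, we conclude that $F_\alpha>kg_\alpha(r)$. No maximizer has $Q=0$, so $\alpha$ is sharp.

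For the converse and part 3, suppose there are $t_m\downarrow1$, weights $\alpha_m$, and maximizers $\xi_m$ in the models $t_m\mathbf B$ with $Q_m\ne0$. By Theorem 1, it suffices to deduce that a block as in part 2 exists. Pass to a subsequence with $\xi_m\to\xi$, $Q_m/\|Q_m\|_F\to\bar Q$ and $\alpha_m\to\alpha\in[0,\infty]$.

If $\alpha<\infty$, then $\xi$ maximizes $F_\alpha$ at $t=1$. By Lemma 3 it has $Q=0$, so Lemma 4 describes its blocks.

If $\alpha=\infty$, then $\xi$ maximizes $\|G+\tau I\|_F$. We have $\|B_0\|^2\le\operatorname{KS}=1$. Thus, for a unit vector $x$ and $q=\|Qx\|$,
$$(x^TGx)^{1/2}\le\sqrt{c^2+cq^2}+\sqrt{1-q^2}\le c+1 .$$
Equality for all $x$ holds exactly when $H_0=I$ and all other blocks vanish. So this is $\xi$.

In both cases the $H_l$ are symmetric and $\sum_lH_l^2=I$. By (8), $\bar Q=\sum_lB_l\bar QH_l$. With $\rho=\bar Q\bar Q^T$, it follows that
$$\Delta:=\sum_{l=0}^L(B_l\bar Q-\bar QH_l)(B_l\bar Q-\bar QH_l)^T=\Phi(\rho)-\rho .$$
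Both $\rho$ and $\Delta$ are positive semidefinite, and $\|\rho+\Delta\|_F=\|\Phi(\rho)\|_F\le\|\rho\|_F$. Hence $\Delta=0$, that is, $B_l\bar Q=\bar QH_l$ for every $l$.

The range of $\bar Q$ is therefore invariant, and $\sum_{l\ge0}B_l^2=I$ on it. The eigenvalues of $B_0$ there are eigenvalues of $H_0$. If one of them is $1$, its eigenvector spans an isotropic block with $r=1$. Otherwise, Lemma 4 shows that they all equal a single $r$ satisfying (1). □

*Proof of Corollary 1:* For $K=2$ the only block has $r=B_0$. Inequality (1) holds for all $r<1$ exactly when $4+6c\le2c(\gamma+\tau)$. For $\tau=0$ this reads $(c+1)^2(c-2)\ge0$, which proves part 1.

For part 2, suppose a maximizer has $Q\ne0$. Put $r^2=J^2+H_0^2$ and $s^2=\sum_{l\ge1}H_l^2$, with $r,s\ge0$. By (8), $1\le\theta(r+s)$. So $r$ and $s$ are at least $\eta=1/\theta-1$, and $\eta\le r\le\sqrt{1-\eta^2}$. Since $Q^2+s^2\le1-r^2$,
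$$\Big(\sum_lT_l^2\Big)^{1/2}\le Q^2+2s\le2\sqrt{1-r^2},\qquad \sqrt G\le r+c+\sqrt c .$$
For small $\gamma$, we have $(r+c+\sqrt c)^4<r^2$ throughout this range of $r$. Then
$$F_\alpha<\max\{4,\alpha^2\}\le\max\{g_\alpha(0),g_\alpha(1)\},$$
which contradicts Lemma 4. □

*Proof of Theorem 3:* Consider the semidefinite program that minimizes $t$ over block matrices $(\Sigma_{ij})_{i,j=0}^L\succeq0$ subject to
$$\Sigma_{0l}+\Sigma_{l0}=B_l\quad(l\in[L]),\qquad\sum_{i=0}^L\Sigma_{ii}\preceq tI .$$
Its dual maximizes $\sum_l\langle D_l,B_l\rangle$ over symmetric $D_l$ and $\rho$, subject to
$$\operatorname{tr}\rho=1,\qquad\begin{pmatrix}\rho&-D\\-D^T&I_L\otimes\rho\end{pmatrix}\succeq0,\qquad D=(D_1,\dots,D_L).$$
The last constraint says that $\rho\succeq0$ and $D_l=\rho^{1/2}C_l\rho^{1/2}$, with $C_l$ symmetric and $\sum_lC_l^2\preceq I$. By polar decomposition, the dual value is therefore
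$$\max_{C}\ \max_{\|Q_0\|_F=1}\ \sum_l\langle C_l,Q_0^TB_lQ_0\rangle=\sqrt{\operatorname{TU}}.\tag{9}$$
The dual is strictly feasible, so the primal attains $t=\sqrt{\operatorname{TU}}$. Factoring $\Sigma_{ij}=R_i^TR_j$ gives $B_l=R_0^TR_l+R_l^TR_0$ and $\sum_iR_i^TR_i\preceq tI$.

For part 1, let $t<1$ and $\xi\in\Xi$. Put
$$\Delta=Q^TR_0^TR_0Q,\qquad M_l=(I+\Delta)^{-1/2}(H_l+Q^TR_0^TR_lQ).$$
The matrix $(I+\Delta)^{-1/2}(I,\ Q^TR_0^T)$ has orthonormal rows. Hence
$$\sum_{l\ge1}M_l^TM_l\preceq\sum_{l\ge1}\big(H_l^TH_l+Q^TR_l^TR_lQ\big)\preceq I-\Delta-(1-t)Q^TQ .$$
Work in an eigenbasis of $\Delta$, whose eigenvalues $d_i$ lie in $[0,1)$. There
$$(T_l)_{ij}=\sqrt{1+d_i}\,(M_l)_{ij}+\sqrt{1+d_j}\,(M_l)_{ji},$$
and the Cauchy–Schwarz inequality gives
$$(T_l)_{ij}^2\le2(1-d_id_j)\Big\{\frac{(M_l)_{ij}^2}{1-d_j}+\frac{(M_l)_{ji}^2}{1-d_i}\Big\}.$$
Summing over $i,j,l$ yields
$$F_0(\xi)\le4\operatorname{tr}\Big\{(I-\Delta)^{-1}\sum_lM_l^TM_l\Big\}\le4k-4(1-t)\|Q\|_F^2 .$$
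The value $4k$ is attainable by Lemma 4, so every maximizer has $Q=0$.

For part 2, both $\operatorname{TU}$ and $\max F_0$ are unchanged by an orthogonal mixing of $B_1,\dots,B_L$. We may thus assume $B_L=0$. Take maximizers in (9), and redefine $C_L=(I-\sum_{l<L}C_l^2)^{1/2}$. Set $Q=qQ_0$, $J=H_0=0$ and $H_l=C_l(I-Q^TQ)^{1/2}$. Then
$$F_0\ge4\sum_l\big\{\langle C_l,T_l\rangle-\|C_l\|_F^2\big\}=4k+4q^2(\sqrt{\operatorname{TU}}-1)+O(q^4),$$
which exceeds $4k$ for small $q>0$. So no maximizer has $Q=0$.

For part 3, append a zero layer. Part 2 and Lemma 3 show that $\operatorname{TU}>1$ implies $\operatorname{KS}>1$. By homogeneity, $\operatorname{TU}\le\operatorname{KS}$. The choice $C_l=B_l/\|\Phi(I)\|^{1/2}$ gives
$$\operatorname{TU}\ge\operatorname{KS}^2/\|\Phi(I)\|\ge\operatorname{KS}/\sqrt k .$$
Finally, let $v_1,\dots,v_k$ be an orthonormal basis. Take $B_l=v_1v_{l+1}^T+v_{l+1}v_1^T$ for $l<k$, and $B_l=0$ for $l\ge k$. For symmetric $C_l$,
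$$\Big\|\sum_lC_l\otimes B_l\Big\|^2=\Big\|\sum_{l<k}C_l^2\Big\|.$$
Hence $\operatorname{TU}=1$, and taking $C_l=B_l$ gives $\operatorname{KS}=\sqrt{k-1}$. □

*Proof of Theorem 4:* The function $\sqrt\nu$ is Lipschitz in $(T_1,\dots,T_L,G^{1/2})$. Since $S_Q^{1/2}=cI+O(\|Q\|_F^2)$, Lemma 1 gives
$$\sqrt\nu\le1+C\operatorname{ov}(U)+o(1)$$
uniformly over the admissible frames, with $C$ depending only on $\mathbf B$ and $\gamma$. By Lemma 2, it suffices to find $\xi\in\Xi$ with $\nu>1$.

The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenvector (Evans and Høegh-Krohn 1978). Taking real parts, we get a nonzero real $\rho\succeq0$ with $\Phi(\rho)=\operatorname{KS}\cdot\rho$. For $l\ge0$ put $C_l=\rho^{1/2}B_l\rho^{1/2}/\sqrt{\operatorname{KS}}$. Then $\sum_lC_l^2=\rho^2$ and $C_0\succeq0$. Apply (3) with
$$Q=q\rho^{1/2},\qquad H_l=C_l\rho^{+}(I-q^2\rho)^{1/2},$$
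where $\rho^+$ is the pseudoinverse. Write $\Theta=S_Q^{1/2}+H_0$, so that $G=\Theta^T\Theta$. Since $S_Q^{1/2}=cI+Q^TB_0Q/2+O(q^4)$,
$$\sum_{l\ge1}\langle C_l,T_l\rangle+2\langle C_0,\Theta\rangle=2c\operatorname{tr}C_0+2\operatorname{tr}\rho+q^2(\sqrt{\operatorname{KS}}-1)\operatorname{tr}\rho^2+O(q^4).\tag{10}$$

Suppose $\nu\le1$. As $\Theta$ is an orthogonal matrix times $G^{1/2}$, we can write $T_l=H_l'+H_l'^T$ and $\Theta=cO+H_0'$, with $\|O\|\le1$ and $\sum_{l\ge0}H_l'^TH_l'\preceq I$. The vertical stack of the $C_l$ has nuclear norm $\operatorname{tr}\rho$. The left side of (10) is therefore at most $2c\operatorname{tr}C_0+2\operatorname{tr}\rho$. This is a contradiction for small $q>0$. □
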